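# Identifying Rewards in Inverse Reinforcement Learning When the Behavioural Model Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers a reward function from behaviour by inverting a *behavioural model*. For humans this model is unknown, and existing theory suggests that this is fatal. An arbitrarily small error in an assumed model can ruin the inferred reward, while learning the model along with the reward leaves the reward undetermined. We show that both obstacles can be overcome if the agent is observed in tasks that rearrange outcomes, drawn from a connected space, within one environment. Suppose that the agent's behavioural model is invariant to potential shaping with some unknown discount, and that it does not ignore all small rewards. It need not be continuous, monotone, or better than random. We prove that any explanation of this kind which predicts the agent's behaviour to within $\delta$ in every task must contain the true reward, up to scale, shift and sign, with error $O(\delta)$. The rate is optimal, and we characterise exactly which linear invariances suffice. For agents that value lotteries by expected utility and beat chance on average, we also reduce IRL with an arbitrary behavioural model to one regression, with minimax optimal sample complexity.

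## 1 Introduction

Inverse reinforcement learning (IRL) is the problem of working out what an agent wants from what it does (Ng & Russell, 2000). Preferences are represented by a reward function and behaviour by a policy, and the two are linked by a *behavioural model*, or planner. If IRL is to elicit human preferences, then it has to work even though nobody knows the human behavioural model.

There are two ways to proceed, and each faces an impossibility theorem. The first is to assume a model and hope that it is close enough. Skalse & Abate (2024a) show that an arbitrarily small error in the discount, in the dynamics, or in the observed policy can then cause a very large error in the reward. The second is to learn the model from data. Armstrong & Mindermann (2018) show that every reward is then compatible with every policy, and argue that neither more environments nor a simplicity prior resolves this. These papers leave two questions. When does a small amount of misspecification cause only a proportionally small error? And how little can we assume about an irrational agent while still determining its preferences?

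In this paper, we answer both questions for agents that meet the same outcomes in many different arrangements. We assume that outcomes affect behaviour only through their rewards, and that the behavioural model ignores certain irrelevant changes to the reward, such as potential shaping. This is the very hypothesis from which Skalse & Abate derive their negative result on discounting. Apart from a non-degeneracy condition, which is necessary, the model may be any function at all. Our main theorem states that

$$\text{reward error}\;\le\;C\cdot\text{error in predicting behaviour},$$

up to scale, shift and sign. The constant depends only on the true behavioural model and the range of the true reward. The bound holds simultaneously for all explanations of the same kind, whatever discount or dynamics they assume.

Thus a misspecified explanation either predicts behaviour badly or has approximately the right reward. Of the ambiguity found by Armstrong & Mindermann, one bit remains: whether the agent pursues its reward or avoids it.

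### 1.1 Related Work

The closest works are the two just discussed, together with the extended analysis of Skalse & Abate (2024b). Their theorems do not conflict with ours, since they do not require one utility and one invariant planner to explain all rearrangements of the outcomes. Hong et al. (2023) bound the reward error linearly in the model error, for a fixed assumed model that satisfies a strong log-concavity condition. Shah et al. (2019) study the joint learning of planners and rewards empirically.

It is known that several environments can identify a reward if the agent is optimal (Amin & Singh, 2016) or optimal for a known regulariser (Cao et al., 2021; Rolland et al., 2022; Schlaginhaufen & Kamgarpour, 2024). Villin et al. (2026) give finite-sample guarantees in this setting, with an additional error proportional to the agent's suboptimality. Kim et al. (2026) avoid a likelihood model, but require declared bounds on suboptimality. None of our results requires the agent to be close to optimal.

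Uniqueness of utility up to affine maps is classical when choice probabilities increase with a utility difference (Debreu, 1958; Luce & Edwards, 1958), or when choices follow an additive preference order (Luce & Tukey, 1964). Horowitz (2001) treats additive models with an unknown smooth link, and Kallus (2025) treats reward learning from comparisons with an unknown monotone link. In these works the unknown part of the model is a regular function of one scalar index. In ours it is an arbitrary function of the whole reward vector, with an unknown invariance. To our knowledge, neither identifiability nor stability was known in this generality.

Our proofs borrow several ideas. Isolating one coordinate by iterated commutators is a standard device for subgroups of direct products (Ribet, 1976; Bridson & Miller, 2009). We also use the chord theorem of Hopf (1937), and an elementary stability lemma in the spirit of Hyers (1941). The symmetry argument in Section 3.3 goes back to Brillinger (1982) and Li & Duan (1989).

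### 1.2 Preliminaries

We consider Markov decision processes (MDPs) with finite state and action sets $\mathcal S$ and $\mathcal A$, transition function $\tau$, and discount $\gamma\in(0,1)$. A reward function assigns a number to each transition $(s,a,s')$. It is *trivial* if all policies have the same expected return, and we assume that all states are reachable. The set of policies $\Pi$ carries an arbitrary pseudometric $d$.

*Potential shaping* with $\gamma$ adds $\gamma\Phi(s')-\Phi(s)$ to the reward, for some $\Phi:\mathcal S\to\mathbb R$ (Ng et al., 1999). *$S'$-redistribution* with $\tau$ is any change that preserves $\mathbb E_{S'\sim\tau(s,a)}[R(s,a,S')]$ for all $s,a$ (Skalse et al., 2023).

## 2 Theoretical Framework

This section defines tasks, the behavioural models that we allow, and the two errors that we compare.

### 2.1 Tasks and Behavioural Models

We partition the transitions into $n\ge2$ *sites*, which are the places where an outcome can be put. For example, there may be one site for each pair $(s,s')$, or for each pair $(s,a)$. A reward function that is constant on each site is a vector $R\in\mathbb R^n$. A *behavioural model* is any function $g:\mathbb R^n\to\Pi$.

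The *outcomes* form a path-connected topological space $X$, such as a space of feature vectors or of bundles of goods. A *utility* is a continuous function $u:X\to\mathbb R$. A *task* $\mathbf x\in X^n$ puts one outcome at each site, which gives the reward $u(\mathbf x)=(u(x_1),\dots,u(x_n))$. The agent $(g,u)$ responds with the policy $g(u(\mathbf x))$.

**Definition 1.** A linear subspace $E\subseteq\mathbb R^n$ is *separating* if it contains the constant vector $\mathbf 1$, and for all $i\ne j$ it contains a vector $e$ with $e_i\neq e_j$. A model $g$ is *$E$-invariant* if $g(R+e)=g(R)$ for all $R\in\mathbb R^n$ and $e\in E$. It is *admissible* if it is $E$-invariant for some separating $E$, and *shift-invariant* if it is $\mathbb R\mathbf 1$-invariant.

Section 3.2 shows that potential shaping gives a separating subspace. The learner does not need to know $E$.

**Definition 2.** A model $g$ is *responsive* if every neighbourhood of $0$ contains an $R$ with $d(g(R),g(0))>0$.

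Neither definition says that the agent tends to obtain reward. If $g$ is admissible, then so is the composition of $g$ with any function $\Pi\to\Pi$.

### 2.2 Measuring Error

A learner proposes an explanation $(f,v)$, consisting of a model and a utility. The model $f$ may be fixed in advance or fitted to the data. We write

$$\operatorname{misfit}=\sup_{\mathbf x\in X^n}d\big(g(u(\mathbf x)),f(v(\mathbf x))\big),\qquad \operatorname{err}(u,v)=\min_{a,b\in\mathbb R}\ \sup_{x\in X}|u(x)-av(x)-b|.$$

We always take $u$ to be bounded. The minimum is then attained, because the bounded functions of the form $av+b$ form a finite-dimensional space.

**Definition 3.** A model $g$ is *stably identifiable* if for each $\ell>0$ there is a constant $C$ such that

$$\operatorname{err}(u,v)\le C\cdot\operatorname{misfit}$$

for every outcome space $X$, every utility $u$ whose range is a compact interval of length $\ell$, every utility $v$, and every admissible $f$.

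### 2.3 Background Results

We use two known results. The first is from Skalse et al. (2023), and the second is from Hopf (1937).

**Proposition 1.** *Under the Boltzmann-rational model, and under the maximal causal entropy model, two rewards give the same policy if and only if they differ by potential shaping and $S'$-redistribution.*

If $d$ is a metric and $\mathbb R^n$ contains a non-trivial reward, then both models are therefore responsive. So is the *optimality model*, which randomises uniformly over the optimal actions, since a reward for which all actions are optimal is trivial.

**Proposition 2.** *Let $K\subseteq\mathbb R^2$ be compact and connected. The set of $c>0$ for which no two points of $K$ differ by $(c,0)$ is closed under addition.*

## 3 Misspecification Robustness

We now state our results. Appendix A explains the idea behind the main theorem, and Appendix B contains the proofs.

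### 3.1 Necessary and Sufficient Conditions

**Theorem 1.** *An admissible behavioural model is stably identifiable if and only if it is responsive.*

The models $f$ and $g$ may have different invariant subspaces, and neither has to be continuous or even measurable. The utilities belong to no parametric class, and $C$ does not depend on $X$. When the misfit is zero, the theorem gives $u=av+b$ exactly.

The proof gives slightly more. If $g$ is discontinuous at $0$, as the optimality model is, then the error is exactly zero once the misfit is below a positive threshold. If $g$ is continuous at $0$, then $f$ only needs to be shift-invariant.

The agent also need not satisfy our assumptions exactly, and the guarantee transfers to new environments:

**Corollary 1.** *Let $g$ be admissible and responsive, and let $u,v,f,C$ be as in Definition 3. Suppose that in each task $\mathbf x$ the observed policy is within $\delta_1$ of $g(u(\mathbf x))$ and within $\delta_2$ of $f(v(\mathbf x))$. Let $\epsilon=C(\delta_1+\delta_2)$, and suppose that $v(x^+)\ge v(x^-)$ for one pair of outcomes with $u(x^+)-u(x^-)>2\epsilon$. Then in any MDP, with any dynamics, any discount $\gamma'$ and any placement of outcomes, a policy that is optimal for $v$ has regret at most $2\epsilon/(1-\gamma')$ under $u$.*

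The single comparison between $x^+$ and $x^-$ supplies the missing bit. The next result shows that this bit is needed, as are our other assumptions.

**Proposition 3.**

1. *The agents $(g,u)$ and $(R\mapsto g(-R),-u)$ behave identically.*
2. *If $E$ contains $\mathbf 1$ but is not separating, then there is a responsive $E$-invariant $g$ such that $(g,u)$ and $(g,h\circ u)$ behave identically for every strictly increasing $h$.*
3. *If $f$ is unrestricted, then $v=h\circ u$ can have zero misfit for every homeomorphism $h$ of $\mathbb R$. If $g$ is the optimality model and $u\ge0$, then $v=\log(1+u)$ has zero misfit with a shift-invariant $f$.*
4. *If $X$ is instead a finite discrete set with $|X|\ge3$, then the optimality model gives identical behaviour for some utilities that are not affinely related.*
5. *If $g$ is admissible and Lipschitz, then the bound in Definition 3 cannot be replaced by $o(\operatorname{misfit})$.*

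By Theorem 1 and part 2, a subspace $E\ni\mathbf 1$ identifies the utility within the class of responsive $E$-invariant models if and only if it is separating.

### 3.2 Unknown Discounting and Dynamics

Admissibility follows from the invariances that are standard in IRL.

**Proposition 4.** *A behavioural model is admissible in each of the following cases.*

1. *The sites are the pairs $(s,s')$, and the model is invariant to potential shaping with some $\gamma$.*
2. *The sites are the transitions, and the model is shift-invariant and invariant to $S'$-redistribution with some $\tau$ for which no $\tau(s,a)$ is a point mass.*
3. *The sites are the pairs $(s,a)$, and the model is the restriction of one that is invariant to potential shaping with some $\gamma$ and $S'$-redistribution with some $\tau$, where $\tau(s,a)\ne\tau(s,a')$ for all $s$ and all $a\ne a'$.*

Here $\gamma$ and $\tau$ belong to the model. They can differ between $f$ and $g$, and neither pair has to match the real environment. Theorem 1 therefore covers arbitrary misspecification of the discount and of the agent's beliefs. Case 1 holds in every environment, and case 2 places no restriction on how the agent discounts or how far it looks ahead.

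By contrast, Theorems 4 and 5 of Skalse & Abate (2024a) use these invariances to rule out robustness in a single task. There, a wrong model can fit the data perfectly. Across tasks, it can fit well only if its utility is nearly right, up to sign.

If the model is continuous at $0$, then shift-invariance alone gives exact identification. This extends the classical uniqueness of difference scales to models that are not monotone.

**Theorem 2.** *Let $f$ and $g$ be shift-invariant, let $g$ be responsive and continuous at $0$, and let $u(X)$ be a compact interval. If the misfit is zero, then $u=av+b$ for some $a,b$.*

This applies to any choice of sites, including rewards that depend only on the state. For example, it covers a responsive agent that applies a softmax to finite-horizon action values computed with hyperbolic discounting and false beliefs.

### 3.3 Learning From Finite Data

The results so far concern behaviour in all tasks. We now show that one short trajectory from each of finitely many random tasks is enough, if sites can hold lotteries that are valued by expected utility. In this setting the model needs no invariance, and $X$ needs no topology.

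Let $u:X\to[0,1]$ belong to a known finite class $\mathcal U$ of measurable $[0,1]$-valued functions. Suppose that we know a best outcome $x^+$ and a worst outcome $x^-$, with utilities $1$ and $0$. Let $\nu$ be any distribution on $X$, and let $\Sigma=\{z\in\mathbb R^3:z_1+z_2+z_3=0\}$. Each of $N$ independent rounds proceeds as follows.

1. Draw $x\sim\nu$, and independently draw $Z_1,\dots,Z_n$ uniformly from the unit circle of $\Sigma$.
2. At site $i$, put the lottery over $(x^+,x^-,x)$ with probabilities $\frac13\mathbf 1+Z_i/\sqrt6$. Let $R_i$ be its expected utility.
3. The agent follows a policy $\pi=\pi(x,Z)$. Stop it at time $t$ with probability $(1-\gamma)\gamma^t$, and record $Y=Z_I$, where $I$ is the site of that transition.

Write $m_\pi$ for the distribution of $I$ under $\pi$, so that $\langle m_\pi,R\rangle$ is the normalised return. A policy chosen without looking at $Z$ earns $(1+u(x))/3$ on average. We say that a measurable model $g$ has *advantage* $\eta>0$ if

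$$\mathbb E\big[\langle m_{g(R)},R\rangle\mid x\big]\ge\frac{1+u(x)}3+\eta\qquad\text{for $\nu$-almost all }x.$$

This is an average over $Z$, so the agent may be worse than random in many tasks. The learner returns a $\hat v\in\mathcal U$ that minimises the sum, over the rounds, of

$$(Y_1-Y_2)\,v(x)^2-2(Y_3-Y_2)\,v(x).$$

**Theorem 3.** *Suppose that there is a model $g$ with advantage $\eta$ such that $m_\pi$ is always within total variation distance $\delta$ of $m_{g(R)}$. Then, with probability at least $1-p$,*

$$\|\hat v-u\|_{L^2(\nu)}\le\frac1\eta\max\left\{4\delta,\ 3\sqrt{\frac{\log(|\mathcal U|/p)}{N}}\right\}.$$

The learner uses no knowledge of $g$, $\eta$, $\delta$ or $\tau$, and the size of the MDP enters only through $\eta$. In the worst case, knowing the model would not improve the statistical rate:

**Proposition 5.** *There is an absolute constant $c>0$ such that, for all $k,N\ge1$ and $0<\eta\le1/96$, there are an MDP, a distribution $\nu$, a class $\mathcal U$ of size $2^k$, and a model $g$ with advantage $\eta$, with the following property. Every learner that knows $g$, chooses $N$ lottery tasks adaptively, and sees a whole trajectory in each, has $\mathbb E\|\hat v-u\|_{L^2(\nu)}^2\ge c\min\{1,k/(\eta^2N)\}$ for some $u\in\mathcal U$.*

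## 4 Discussion

We have shown that preferences can be recovered stably without knowing how they produce behaviour. Armstrong & Mindermann (2018) ask for minimal normative assumptions under which this is possible. For a responsive agent on a connected outcome space, three suffice: outcomes matter only through their rewards, potential shaping does not matter, and one named outcome is better than another. Their no-free-lunch theorem and Proposition 3 show that none of these can simply be dropped.

The first two assumptions are substantive. For example, an urge to choose a particular outcome, regardless of its value, may be indistinguishable from a preference for it. Corollary 1 bounds the damage only when the effect on behaviour is small.

Our analysis has further limits. Theorem 1 measures misfit in the worst task and does not provide an algorithm, and the constant produced by our proof is at least exponential in $n$. Theorem 3 has explicit constants, but it needs randomised lotteries and an agent that beats chance. It remains open whether polynomially many passively collected trajectories suffice when invariance takes the place of lotteries.

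## A Why Does Invariance Determine the Reward?

Suppose that $(g,u)$ and $(f,v)$ both explain the same behaviour. We can then alter a task without altering the behaviour in two ways: by shaping it in units of $u$, or by shaping it in units of $v$. If $u$ and $v$ are not affinely related, these operations do not commute.

Consider three sites. Choose an operation of the first kind that leaves site 2 alone, and one of the second kind that leaves site 3 alone. Apply the first, then the second, then undo the first, then undo the second. Sites 2 and 3 are restored, but site 1 need not be. We have thus changed a single reward without changing the behaviour. Repeating this, we can flatten every small reward to a constant, so the agent is not responsive.

For the linear bound, each operation may change the behaviour by $2\delta$. A commutator that moves one reward by $\theta$ then flattens a reward at total cost $O(\delta/\theta)$, which forces $\theta=O(\delta)$. Most of the work lies in deducing from this that $u$ is within $O(\delta)$ of an affine function of $v$. The difficulties are that $u$ need not be a function of $v$ at all, and that the operations are unavailable near the ends of the range.

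## B Proofs

After some lemmas, the proofs follow the order of Section 3.

### B.1 Lemmas

Replacing $d$ by $\min\{d,1\}$, we may assume that $d\le1$. In this subsection $f$ and $g$ are shift-invariant and the misfit is at most $\delta\ge0$. These assumptions are symmetric, so Lemmas 1–3 also hold with $(g,u)$ and $(f,v)$ exchanged.

The *spread* of $R$ is $\operatorname{sp}(R)=\max_iR_i-\min_iR_i$. Let

$$\Omega_g(r)=\sup\{d(g(R),g(0)):\operatorname{sp}(R)\le r\}.$$

This function is non-decreasing. The model $g$ is responsive exactly when $\Omega_g(r)>0$ for all $r>0$, and it is continuous at $0$ exactly when $\Omega_g(0+)=0$.

The *cost* of changing $R$ to $R'$ is $d(g(R),g(R'))$. The cost of changing a task is the cost of the resulting change in $u(\mathbf x)$. Any change that preserves $f(v(\mathbf x))$ costs at most $2\delta$.

For a path $P$ in $X$, let $\operatorname{osc}_Pu$ be the length of the interval $u(P)$. Any two levels in $v(X)$ are joined by a *crossing path*, on which $v$ starts at one level, ends at the other, and stays between them. To obtain one, take any path from the first level to the second, and keep the part between its first arrival at the second level and its last earlier visit to the first. The same holds for $u$.

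**Lemma 1.** *For every path $P$, we have $|\Omega_g(\operatorname{osc}_Pu)-\Omega_f(\operatorname{osc}_Pv)|\le2\delta$.*

*Proof.* A constant task shows that $d(g(0),f(0))\le\delta$. By shift-invariance, the two terms are the suprema over $\mathbf x\in P^n$ of $d(g(u(\mathbf x)),g(0))$ and $d(f(v(\mathbf x)),f(0))$. For each $\mathbf x$ these differ by at most $2\delta$. ∎

Consider two operations: subtracting $c$ from any one largest coordinate of $R$, and adding $c$ to any one smallest coordinate. We say that $g$ *absorbs $c$ at cost $K$ up to spread $\rho$* if one of these operations costs at most $K$ for all $R$ with $\operatorname{sp}(R)\le\rho$.

**Lemma 2.** *For (a) and (b), let $0<\zeta<\rho$ and $\Omega_g(\rho)-\Omega_g(\zeta)\ge\eta>0$.*

*(a) If the spread of every $R$ with $\zeta<\operatorname{sp}(R)\le\rho$ can be reduced by at least $\theta>0$ at cost at most $K$, then $\theta\le K\rho/\eta$.*

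*(b) If $g$ absorbs some $c\in(0,\zeta/2]$ at cost $K$ up to spread $\rho$, then $c\le nK\rho/\eta$.*

*(c) If $g$ absorbs every $c\in(0,c_0]$ at cost $K$ up to spread $c$, then $\Omega_g(c_0)\le n^2K$.*

*Proof.* (a) Any reward of spread at most $\rho$ reaches spread at most $\zeta$ after at most $\rho/\theta$ reductions. Hence $\Omega_g(\rho)\le\Omega_g(\zeta)+K\rho/\theta$.

(b) Suppose that the operation is subtraction; the other case is symmetric. Let $\zeta<\operatorname{sp}(R)\le\rho$ and $\mu=\max_iR_i$. While the largest coordinate exceeds $\mu-c$, subtract $c$ from it. Each coordinate is changed at most once, and a changed coordinate stays above $\mu-2c>\min_iR_i$. The spread thus falls by at least $c$ at cost at most $nK$, and (a) applies.

(c) Let $c=\operatorname{sp}(R)\in(0,c_0]$. At cost at most $nK$, we can either lower all largest coordinates to the minimum or raise all smallest coordinates to the maximum. This reduces the number of distinct values, so fewer than $n$ repetitions make $R$ constant. ∎

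Call $c>0$ a *chord* if there are outcomes $x,x'$ with $v(x)=v(x')$ and $u(x')-u(x)=c$.

**Lemma 3.** *(a) If $\Omega_g(r)>2n^2\delta$ for all $r>0$, then there are no chords.*

*(b) Let $\zeta,\rho,\eta$ be as in Lemma 2. If $u(X)$ contains a closed interval of length $2\rho$, and $8n\delta\rho<\eta\zeta$, then every chord is at most $2n\delta\rho/\eta$.*

*Proof.* Let $c$ be a chord. Apply Proposition 2 to the image under $(u,v)$ of a path from $x$ to $x'$, and let $H$ be the resulting additive set. It is open by compactness, $c\notin H$, and every positive number outside $H$ is a chord. In particular, $c/m$ is a chord for every integer $m\ge1$.

Moreover, all sufficiently small positive numbers are chords. Otherwise $H$ would contain an interval $(s,s+w)$ with $s<c$, and also a number smaller than $w$. It would then contain $(s,\infty)$, and hence $c$.

(a) Let $c$ be a chord with $u(x)=t$ and $u(x')=t+c$. If $\operatorname{sp}(R)\le c$, shift $R$ so that its maximum is $t+c$. It is then the reward of a task with $x'$ at any chosen largest coordinate. Replacing $x'$ by $x$ preserves $v$, so $g$ absorbs $c$ at cost $2\delta$ up to spread $c$. If any chord exists, this holds for all small $c$, and Lemma 2(c) contradicts the hypothesis.

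(b) For a chord as above, at least one of $[t+c-\rho,t+c]$ and $[t,t+\rho]$ lies in $u(X)$. The same argument therefore shows that $g$ absorbs $c$ at cost $2\delta$ up to spread $\rho$. By Lemma 2(b), every chord $c\le\zeta/2$ satisfies $c\le2n\delta\rho/\eta<\zeta/4$. A larger chord is impossible, since dividing it by an integer would give a chord in $(\zeta/4,\zeta/2]$. ∎

**Lemma 4.** *Let $G\subseteq\mathbb R^2$ be bounded, and let its first coordinates fill a compact interval of length at most $k\alpha$, where $k$ is a positive integer. Suppose that $|(q_2-q_1)-(q_4-q_3)|\le\theta$ whenever $(p_i,q_i)\in G$ and $p_2-p_1=p_4-p_3\in[-\alpha,\alpha]$. Then there is an affine function $A$ with $|q-A(p)|\le k\theta$ on $G$.*

*Proof.* Splitting each difference into $k$ equal steps gives the hypothesis for all differences, with $k\theta$ in place of $\theta$. Choose a point of $G$ over each endpoint of the interval, and subtract the affine function through these points. Let $S=\sup_G|q|$ after this subtraction. Given $(p,q)\in G$, reflect the nearer endpoint about $p$, and choose $(p',q')\in G$ over the result. Then $|2q-q'|\le k\theta$. Hence $2S\le S+k\theta$. ∎

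We now formalise the commutators of Appendix A. A *letter* is a symbol $\mathsf U_t$ or $\mathsf V_t$, with parameter $t\in\mathbb R$, and a *word* is a finite sequence of letters. A *run* of a word is a sequence of outcomes with one step for each letter. A step for $\mathsf U_t$ increases $u$ by $t$, and a step for $\mathsf V_t$ increases $v$ by $t$. The *displacement* of a run is its total change in $u$.

The inverse $\sigma^{-1}$ reverses the word $\sigma$ and negates its parameters, so its runs are the reversed runs of $\sigma$. A word of *depth $m$* is built from letters $\ell_1,\dots,\ell_m$ by

$$\sigma_1=\ell_1,\qquad\sigma_{k+1}=[\sigma_k,\ell_{k+1}]=\sigma_k\,\ell_{k+1}\,\sigma_k^{-1}\,\ell_{k+1}^{-1}.$$

For $m\le n$, its length $|\sigma_m|$ is at most $L=2^{n+1}$.

Let $X_0\subseteq X$ and $\Lambda=\{\mathsf U_t:|t|\le A\}\cup\{\mathsf V_t:|t|\le B\}$. An outcome in $X_0$ *has room* if every run in $X_0$ that starts there, and uses fewer than $L$ letters of $\Lambda$, can be extended in $X_0$ by any letter of $\Lambda$.

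Suppose that $g$ and $f$ have separating invariant subspaces $E_g$ and $E_f$. For all $i\ne j$, each subspace contains a vector with $i$th coordinate $1$ and $j$th coordinate $0$. Fix such vectors, and let $M_g,M_f\ge1$ bound the absolute values of their entries.

**Lemma 5.** *Let $\sigma$ have depth $n$. Suppose that $\Lambda$ contains $\ell_1$, and that it contains $\ell_2,\dots,\ell_n$ after their parameters are multiplied by $M_g$ for $\mathsf U$-letters and by $M_f$ for $\mathsf V$-letters. Suppose that $\sigma$ has a run from $y$ to $y'$. If a task has $y$ at site $i$, and its other outcomes have room, then replacing $y$ by $y'$ costs at most $2L\delta$.*

*Proof.* List the other sites as $j_2,\dots,j_n$, and let $e^1=\mathbf 1$. For $m\ge2$, let $e^m$ be the fixed vector with $e^m_i=1$ and $e^m_{j_m}=0$, taken from $E_g$ if $\ell_m$ is a $\mathsf U$-letter and from $E_f$ otherwise. Let $\sigma^j$ be obtained from $\sigma$ by multiplying the parameter of each $\ell_m$ by $e^m_j$. Then $\sigma^i=\sigma$.

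Run $\sigma^j$ at every site $j$ simultaneously. Each step adds an element of $E_g$ to $u(\mathbf x)$ or an element of $E_f$ to $v(\mathbf x)$, so the total cost is at most $2L\delta$. It remains to show that the run at site $j=j_m$ can be chosen to be closed, meaning that it ends where it starts.

We claim that for $k\ge m$, the word $\sigma^j_k$ has a closed run from every outcome that can be reached from $x_j$ within $X_0$ in at most $L-|\sigma_k|$ steps from $\Lambda$. For $k=m$ the last letter has parameter $0$. So we run $\sigma^j_{m-1}$, stay put, retrace that run, and stay put again. To pass from $k$ to $k+1$, take a closed run of $\sigma_k^j$, make the step for the next letter, follow in reverse a closed run of $\sigma^j_k$ from the new outcome, and undo that step. ∎

If $\ell_2,\dots,\ell_n$ are all $\mathsf U$-letters, then this proof uses only the shift-invariance of $f$.

### B.2 Necessary and Sufficient Conditions

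**Proof of Theorem 1.** If $g$ is not responsive, then $\Omega_g(\ell)=0$ for some $\ell>0$. Take $X=[0,\ell]$, $u(x)=x$, $v=0$ and $f\equiv g(0)$. The misfit is zero and the error is $\ell/2$.

Now let $g$ be responsive. Replacing $g$ by $R\mapsto g(\ell R)$, we may assume that $u(X)=[0,1]$. Let $\delta>0$ be any upper bound on the misfit. Since $\operatorname{err}(u,v)\le1/2$, it is enough to prove that $\operatorname{err}(u,v)=O(\delta)$ when $\delta$ is below a threshold. The threshold and all implied constants may depend on $g$, but not on $X$, $u$, $v$ or $f$.

**Case A: $\eta_0=\Omega_g(0+)>0$.** We show that the error is zero if $\delta<\eta_0/(4n^2L)$.

Subdividing a path on which $u$ is not constant gives paths with $\operatorname{osc}u>0$ and arbitrarily small $\operatorname{osc}v$. Lemma 1 then gives $\Omega_f(r)\ge\eta_0-2\delta>2n^2\delta$ for all $r>0$. By Lemma 3(a), applied in both directions, $v=h\circ u$ for an injective function $h$ on $[0,1]$. The graph of $h$ is the image of a path, so it is compact, and $h$ is a homeomorphism onto an interval. Words therefore act as maps on the value of $u$, continuously in that value and in their parameters.

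Fix $t_0\in(0,1)$. By continuity there is $\rho>0$ with $[t_0-\rho,t_0+\rho]\subset(0,1)$ such that outcomes with $|u-t_0|\le\rho$ have room, for $X_0=X$ and $A=B=\rho$. Call depth $m$ *trivial* if, for some $\rho'\in(0,\rho]$, every word of depth $m$ with parameters of size at most $\rho'$ fixes every $t$ with $|t-t_0|\le\rho'$.

*Depth $n$ is trivial.* Otherwise some word of depth $n$, with parameters of size at most $\rho/\max\{M_g,M_f\}$, displaces some $t$ within $\rho/2$ of $t_0$ by $D\ne0$. Scaling its parameters down to zero produces every displacement between $0$ and $D$ from $t$. Given $R$ of spread at most $\rho/2$ and a site $i$, shift $R$ so that $R_i=t$. By Lemma 5, any of these displacements can be added to $R_i$ at cost at most $2L\delta$. Lemma 2(c) now gives $\eta_0\le2n^2L\delta$, a contradiction.

Depth $1$ is not trivial, so there is an $m$ such that depth $m+1$ is trivial, with some $\rho'$, and depth $m$ is not. Let $\sigma$ have depth $m$ and parameters of size at most $\rho'$. The words $[\sigma,\mathsf U_s]$ with $|s|\le\rho'$ fix $t_0$, which means that $\sigma(t_0+s)=\sigma(t_0)+s$. Thus $\sigma(t)=t+c$ for $|t-t_0|\le\rho'$, where $c$ depends on $\sigma$. Likewise, the words $[\sigma,\mathsf V_s]$ show that $h(\sigma(t))-h(t)$ is constant near $t_0$. Hence $h(t+c)-h(t)$ is constant on a neighbourhood of $t_0$ that does not depend on $\sigma$.

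Since depth $m$ is not trivial, some such $\sigma$ has $c\ne0$. Scaling its parameters gives all small $c$ of that sign. It follows that $h(t+2c)-2h(t+c)+h(t)=0$ near $t_0$, so the continuous function $h$ is affine there. As $t_0$ was arbitrary, $h$ is affine on $[0,1]$.

**Case B: $\Omega_g(0+)=0$.** Now every $r>0$ has some $r'\in(0,r)$ with $\Omega_g(r')<\Omega_g(r)$. Fix one such $r'$ for each $r$, and set

$$\rho=\tfrac1{20},\qquad\kappa=\min\Big\{\frac{\rho'}2,\frac1{40n}\Big\},\qquad\alpha=\frac{\kappa}{6LM_g},\qquad\beta=\frac{\alpha'}{40}.$$

These numbers and their primed versions depend only on $g$.

*Step 1: choosing a scale for $v$.* Lemma 3(b), at the scales $\rho'<\rho$, gives

$$v(x)=v(x')\implies|u(x)-u(x')|=O(\delta).\tag{1}$$

Let $s=\inf\{\operatorname{osc}_Pv:\operatorname{osc}_Pu\ge\alpha\}$. For small $\delta$ we have $\Omega_g(\alpha')+4\delta<\Omega_g(\alpha)$. By Lemma 1, every path with $\operatorname{osc}u\le\alpha'$ then has $\operatorname{osc}v\le s$. If $s$ were $0$, subdividing paths would show that $v$ is constant, contrary to (1). We may therefore rescale $v$, and $f$ correspondingly, so that $s=1$. Then

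$$\operatorname{osc}_Pv>1\implies\operatorname{osc}_Pu>\alpha'.\tag{2}$$

If $|v(x)-v(x')|<1$, then a crossing path between these levels has $\operatorname{osc}u<\alpha$, and (1) gives $|u(x)-u(x')|\le2\alpha$. Applying this three times,

$$|v(x)-v(x')|\le2\implies|u(x)-u(x')|\le6\alpha.\tag{3}$$

*Step 2: making room.* Choose outcomes $x_0,x_1$ with $u(x_0)=0$ and $u(x_1)=1$, and let $X_0$ be a crossing path between $v(x_0)$ and $v(x_1)$. By (1), $u(X_0)\supseteq[0.1,0.9]$. Take $A=M_g\alpha$ and $B=2$. From now on all runs are in $X_0$.

If $y\in X_0$ and $u(y)\in[1/4,3/4]$, then (3) shows that $v(y)$ is more than $2$ away from both ends of $v(X_0)$. So every letter of $\Lambda$ can be applied at $y$. Each step changes $u$ by at most $6M_g\alpha=\kappa/L$. Hence every outcome in $X_0$ with $u\in[0.3,0.7]$ has room, and runs of at most $L$ steps have displacement of size at most $\kappa$.

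*Step 3: descending through the depths.* Call a word of depth $m$ *standard* if $\ell_1=\mathsf V_t$ with $|t|\le2$, and each of $\ell_2,\dots,\ell_m$ is a $\mathsf U$-letter with parameter of size at most $\alpha$. Let $I_m=[\frac12-5m\kappa,\frac12+5m\kappa]$, which lies in $[3/8,5/8]$ for $m\le n$. We prove the following for $m=n,n-1,\dots,1$.

> $(Q_m)$ For each standard word $\sigma$ of depth $m$, any two runs of $\sigma$ that start with $u\in I_m$ have displacements that differ by $O(\delta)$, uniformly in $\sigma$.

For $m=n$, consider such a run, starting at $u=t$, with displacement $D\neq0$. Given $R$ of spread at most $\rho$ and a site $i$, shift $R$ so that $R_i=t$. The other coordinates lie in $[0.3,0.7]$, so they are realised by outcomes with room. By Lemma 5, $g$ absorbs $|D|$ at cost $2L\delta$ up to spread $\rho$. Since $|D|\le\kappa\le\rho'/2$, Lemma 2(b) gives $D=O(\delta)$.

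Now assume $(Q_{m+1})$, and let $\sigma$ be standard of depth $m$. Let $I$ be $I_m$ extended by $3\kappa$ at each end. Let $G$ be the set of pairs $(p,q)$ with $p\in I$ such that some run of $\sigma$ starts with $u=q$ and ends with $u=p$. Every $p\in I$ occurs, because $\sigma^{-1}$ can be run from there. Also $|q-p|\le\kappa$, so $q\in I_{m+1}$.

Take $(p_1,q_1),(p_2,q_2)\in G$ with $t=p_2-p_1\in[-\alpha,\alpha]$. Follow the first run, step to the end of the second, follow the second backwards, and apply $\mathsf U_{-t}$. This is a run of $[\sigma,\mathsf U_t]$ with displacement $q_2-q_1-t$. By $(Q_{m+1})$, the number $t$ therefore determines $q_2-q_1$ up to $O(\delta)$. Lemma 4 gives $\lambda$ and $c$ with

$$q=\lambda p+c+O(\delta)\quad\text{on }G.$$

Since $|q-p|\le\kappa$ and $I$ has length at least $16\kappa$, we have $\lambda\in[1/2,2]$.

We next show that $\lambda=1+O(\delta)$. Let $\kappa'<\operatorname{sp}(R)\le\kappa$, shift $R$ into $[\frac12,\frac12+\kappa]^n$, and realise it by a task in $X_0^n$. If $\lambda<1$, run $\sigma^{-1}$ at all sites simultaneously, and if $\lambda>1$, run $\sigma$. Each step adds a constant vector to $u(\mathbf x)$ or to $v(\mathbf x)$, so the cost is at most $2L\delta$. The endpoints of each run give a point of $G$, so the new spread is at most $\lambda_*\operatorname{sp}(R)+O(\delta)$, where $\lambda_*=\min\{\lambda,1/\lambda\}$. The spread has thus fallen by at least $(1-\lambda_*)\kappa'-O(\delta)$. Lemma 2(a), at the scales $\kappa'<\kappa$, gives $1-\lambda_*=O(\delta)$.

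Hence $p-q$ is constant on $G$ up to $O(\delta)$. Every run of $\sigma$ that starts in $I_m$ ends in $I$, so $(Q_m)$ holds.

*Step 4: the middle of the range.* Choose $y_*\in X_0$ with $u(y_*)=1/2$, and let $J=[v(y_*)-1,v(y_*)+1]\subseteq v(X_0)$. By (3), outcomes with $v\in J$ have $u\in I_1$. Any two such outcomes in $X_0$ form a run of some $\mathsf V_t$ with $|t|\le2$. So $(Q_1)$ and Lemma 4, applied to the pairs $(v(y),u(y))$, give $u=av+b+O(\delta)$ on $X_0\cap v^{-1}(J)$. By (1), the same holds on all of $v^{-1}(J)$.

Applying (2) to a crossing path for $J$ gives $2|a|\ge\alpha'-O(\delta)\ge\alpha'/2$. Replace $v$ by $av+b$, and adjust $f$ and $J$ correspondingly. We now have an interval $J\subseteq v(X)$ of length at least $20\beta$, and some $\theta_1=O(\delta)$, such that

$$|u-v|\le\theta_1\quad\text{on }v^{-1}(J).\tag{4}$$

*Step 5: a length on which $u$ and $v$ agree everywhere.* Applying Lemma 1 and (4) to crossing paths for subintervals of $J$ gives

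$$\Omega_g(r-2\theta_1)-2\delta\le\Omega_f(r)\le\Omega_g(r+2\theta_1)+2\delta\qquad(2\theta_1\le r\le20\beta).\tag{5}$$

In particular, $\Omega_f(2\beta)-\Omega_f(\beta'/2)\ge\Delta-4\delta$, where $\Delta=\Omega_g(\beta)-\Omega_g(\beta')>0$. So Lemma 3(b) applies with the roles exchanged, and

$$u(x)=u(x')\implies|v(x)-v(x')|=O(\delta).\tag{6}$$

Divide $[\beta',\beta]$ into $\lfloor\Delta/(5\delta)\rfloor$ equal parts. One of them, say $[r,r+\theta_2]$, satisfies $\Omega_g(r+\theta_2)>\Omega_g(r)+4\delta$, and $\theta_2=O(\delta)$. By Lemma 1 and (5), every path $P$ has the following two properties.

- If $\operatorname{osc}_Pv\le r-2\theta_1$, then $\Omega_g(\operatorname{osc}_Pu)\le\Omega_g(r)+4\delta$, so $\operatorname{osc}_Pu<r+\theta_2$.
- If $\operatorname{osc}_Pu\le r$, then $\Omega_f(\operatorname{osc}_Pv)\le\Omega_g(r)+2\delta<\Omega_f(r+\theta_2+2\theta_1)$, so $\operatorname{osc}_Pv<r+\theta_2+2\theta_1$.

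Using crossing paths, (1) and (6), these become statements about pairs of outcomes. They can be chained, because $u(X)$ and $v(X)$ are intervals. So there is a positive $\theta=O(\delta)$ such that, for all $x,x'$ and all integers $k\ge1$,

$$|v(x)-v(x')|\le k(r-\theta)\implies|u(x)-u(x')|\le k(r+\theta),\tag{7}$$

$$|u(x)-u(x')|\le k(r-\theta)\implies|v(x)-v(x')|\le k(r+\theta).\tag{8}$$

Since $\beta'\le r\le\beta$, (8) shows that $v(X)$ has length $O(1)$.

*Step 6: the whole range.* Suppose that $v(x)$ lies above $J$; the other side is symmetric. Let $e=u(x)-v(x)$. Since $J$ has length at least $20r$, there is a positive integer $m=O(1)$ such that $v(x)-kr$ lies in $J$, at least $r$ from its ends, for both $k=m$ and $k=m+1$.

For each such $k$, choose $x'$ and $x''$ with $v(x')=v(x)-k(r-\theta)$ and $v(x'')=v(x)-k(r+2\theta)$. Both levels are in $J$. By (7) and (8),

$$|u(x)-u(x')|\le k(r+\theta),\qquad|u(x)-u(x'')|>k(r-\theta).$$

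By (4), both differences on the left equal $e+kr+O(\delta)$. Hence $|e+kr|=kr+O(\delta)$, so either $e=O(\delta)$ or $e=-2kr+O(\delta)$. For small $\delta$, the second alternative cannot hold for both values of $k$. Thus $u-v=O(\delta)$ on all of $X$. ∎

**Proof of Corollary 1.** The misfit is at most $\delta_1+\delta_2$, so $|u-av-b|\le\epsilon$ for some $a,b$. Then $a(v(x^+)-v(x^-))>0$, and hence $a>0$. A policy that is optimal for $v$ is therefore optimal for $av+b$. The returns of any policy under $u$ and under $av+b$ differ by at most $\epsilon/(1-\gamma')$, which gives the bound. ∎

**Proof of Proposition 3.** Part 1 is immediate.

For part 2, choose $i\ne j$ with $e_i=e_j$ for all $e\in E$, and two policies at positive distance. Let $g$ return the first policy if $R_i>R_j$, and the second otherwise.

For part 3, take $f(R)=g(h^{-1}(R))$, with $h^{-1}$ applied to each coordinate. For the optimality model, take $f(R)=g(e^{R_1},\dots,e^{R_n})$. This is shift-invariant because $g$ ignores positive scaling, and $f(v(\mathbf x))=g(\mathbf 1+u(\mathbf x))=g(u(\mathbf x))$.

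For part 4, there are finitely many tasks and finitely many deterministic policies. The optimal actions in all tasks are therefore determined by the signs of finitely many linear functions of $u\in\mathbb R^X$. These signs are constant on some open set, which contains utilities that are not affinely related when $|X|\ge3$.

For part 5, take $X=[0,1]$, $u(x)=x$, $v(x)=x+\epsilon x^2$ and $f=g$, where $0<\epsilon\le1$. The misfit is $O(\epsilon)$. Comparing the points $0$, $1/2$ and $1$ gives $\operatorname{err}(u,v)\ge\epsilon/(8(1+\epsilon))\ge\epsilon/16$. ∎

### B.3 Unknown Discounting and Dynamics

**Proof of Proposition 4.** Let $\mathbf 1_s$ be the indicator vector of the state $s$.

In case 1, let $E$ consist of the vectors $(s,s')\mapsto\langle\gamma\mathbf 1_{s'}-\mathbf 1_s,\Phi\rangle$. Constant potentials show that $\mathbf 1\in E$. The vector $\gamma\mathbf 1_{s'}-\mathbf 1_s$ determines $s$ as the position of its only negative entry, and it then determines $s'$. Distinct sites thus give distinct linear functions of $\Phi$, so $E$ is separating.

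In case 3, the model is invariant to adding $(s,a)\mapsto\langle\gamma\tau(s,a)-\mathbf 1_s,\Phi\rangle$. The same argument applies, since $\gamma\tau(s,a)-\mathbf 1_s$ determines $s$ and $\tau(s,a)$, and hence $a$.

In case 2, fix a transition $(s,a,s')$. Take its indicator, and subtract $\tau(s'\mid s,a)$ from every transition that begins with $(s,a)$. Adding this vector is an $S'$-redistribution. It is positive at $(s,a,s')$ and non-positive elsewhere, so these vectors and $\mathbf 1$ span a separating subspace. ∎

**Proof of Theorem 2.** If $u$ is constant there is nothing to prove, so let $u(X)=[0,1]$. By Lemma 3(b) with $\delta=0$, there are no chords, and in particular $v$ is not constant. Lemma 1 gives $\Omega_g(\operatorname{osc}_Pu)=\Omega_f(\operatorname{osc}_Pv)$ for every path.

Subdividing a path on which $u$ is not constant shows that $f$ is responsive. Subdividing a path on which $v$ is not constant shows that $\Omega_f(0+)=0$. So Lemma 3(b) also applies with the roles exchanged. As in Case A, $v=h\circ u$ for a homeomorphism $h$, which we may take to be increasing. Then

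$$\Omega_g(r)=\Omega_f\big(h(t+r)-h(t)\big)\qquad(0\le t\le1-r).$$

Since $\Omega_g$ is positive and tends to $0$ at $0$, there are arbitrarily small $r>0$ at which it is not locally constant. Fix such an $r$, and suppose that $h(t_1+r)-h(t_1)<h(t_2+r)-h(t_2)$. By continuity we may assume that $t_1,t_2<1-r$. Then $h(t_1+r_1)-h(t_1)<h(t_2+r_2)-h(t_2)$ for all $r_1,r_2$ near $r$, and hence $\Omega_g(r_1)\le\Omega_g(r_2)$. This makes $\Omega_g$ constant near $r$, a contradiction.

Thus $h(t+r)-h(t)$ does not depend on $t$, so $h$ is affine on $r\mathbb Z\cap[0,1]$. Since $r$ can be arbitrarily small and $h$ is uniformly continuous, $h$ is affine. ∎

### B.4 Learning From Finite Data

**Proof of Theorem 3.** The coordinates of a unit vector in $\Sigma$ are at least $-\sqrt{2/3}$, so the lotteries are well defined. Fix $x$, and let $w$ be the orthogonal projection of $(1,0,u(x))$ onto $\Sigma$. Then

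$$R_i=\frac{1+u(x)}3+\frac{\langle Z_i,w\rangle}{\sqrt6},\qquad\|w\|^2=\tfrac23\big(1-u(x)+u(x)^2\big)\in\big[\tfrac12,\tfrac23\big].$$

Suppose first that $\pi=g(R)$. Reflecting every $Z_i$ across the line spanned by $w$ preserves the distribution of $Z$. It also leaves $R$, and hence $m_{g(R)}$, unchanged. Therefore $\mathbb E[Y\mid x]=c(x)w$ for a scalar $c(x)$. The advantage condition says that $c(x)\|w\|^2/\sqrt6\ge\eta$, so $c(x)\ge3.6\eta$. For the actual policy, $\mathbb E[Y\mid x]$ is within $2\delta$ of $c(x)w$ in norm.

Fix $v\in\mathcal U$, and let $e=\|v-u\|_{L^2(\nu)}$. In one round, the loss of $v$ minus the loss of $u$ is

$$D=(v(x)-u(x))\langle Y,z\rangle,\qquad z=(s,2-s,-2),\quad s=u(x)+v(x).$$

Here $z\in\Sigma$, $\|z\|\le\sqrt8$, and $\langle w,z\rangle=v(x)-u(x)$. If $e>4\delta/\eta$, then

$$\mathbb E D\ge3.6\eta e^2-2\sqrt8\,\delta e\ge2\eta e^2.$$

We also have $\mathbb ED^2\le8e^2$, $|D-\mathbb ED|\le6$ and $\eta\le1$. By Bernstein's inequality, the probability that the total loss of $v$ is at most that of $u$ is bounded by

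$$\exp\left(-\frac{N(2\eta e^2)^2}{16e^2+8\eta e^2}\right)\le\exp\left(-\frac{N\eta^2e^2}6\right).$$

This is at most $p/|\mathcal U|$ whenever $e$ exceeds the stated bound. A union bound completes the proof. ∎

**Proof of Proposition 5.** Let $\gamma=1/2$. The initial state has two actions, which are sites 1 and 2, and both lead to an absorbing state. Let $\lambda=24\eta\le1/4$. The model $g$ takes the first action with probability $\frac12+\lambda(R_1-R_2)$, and ignores $R$ afterwards. In the notation of the previous proof, its gain over chance is

$$\tfrac12\lambda\,\mathbb E[(R_1-R_2)^2\mid x]=\lambda\|w\|^2/12\ge\eta.$$

Let $X=\{1,\dots,k,x^+,x^-\}$, and let $\nu$ be uniform on $\{1,\dots,k\}$. For $\omega\in\{\pm1\}^k$, let $u_\omega(j)=\frac12+\epsilon\omega_j$, where $\epsilon^2=\min\{1/4,k/(86N\lambda^2)\}$. Write $P_\omega$ for the distribution of the data, and $\omega^j$ for $\omega$ with its $j$th sign flipped.

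If sites 1 and 2 hold the lotteries $p_1$ and $p_2$, then flipping $\omega_j$ changes the action probability by $2\lambda\epsilon|p_1(j)-p_2(j)|$. All action probabilities lie in $[1/4,3/4]$, and $\sum_j(p_1(j)-p_2(j))^2\le2$. The chain rule for relative entropy therefore gives

$$\sum_j\mathrm{KL}(P_\omega\,\|\,P_{\omega^j})\le N\cdot\tfrac{16}3\cdot8\lambda^2\epsilon^2\le k/2.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_\omega$ and $P_{\omega^j}$ is at most $1/2$. For uniformly random $\omega$ and $j$, the sign of $\hat v(j)-\frac12$ is then wrong with probability at least $1/4$. A wrong sign gives squared error at least $\epsilon^2$, so the average risk is at least $\epsilon^2/4$. ∎
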